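# The Cut Locus Makes Convex Geometry Preserving Transport Exact on Surfaces and Negatively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov–Wasserstein objective can be replaced by a convex penalty that measures how far a transport plan is from intertwining two distance operators. It is natural to ask when this penalty vanishes. We show that, once it is averaged over the bandwidth of the kernel, it identifies the following spaces up to measure-preserving isometry: every closed Riemannian surface of nonzero Euler characteristic, every closed negatively curved manifold, and an open dense set of metrics on every closed manifold. The densities are arbitrary positive continuous functions. When the symmetry group is finite, the plans of zero penalty are exactly the convex combinations of isometries. The proof rests on the cut locus, and the statement fails for heat kernels and short-range kernels. In the absence of symmetries, we also bound the Gromov–Wasserstein cost of every plan by its convex penalty, which gives a recovery rate for the empirical plan.

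## 1 Introduction

Matching two shapes means finding a correspondence that respects their intrinsic distances. The Gromov–Wasserstein (GW) distance [Mémoli, 2011] and its fused version [Vayer et al., 2020] express this as an optimization over couplings. The GW distance vanishes only on isomorphic spaces, but its objective is not convex.

Chung [2025] proposes the convex penalty
$$\|D^\kappa_{\mathbb P_X}T_\pi-T_\pi D^\kappa_{\mathbb P_Y}\|_{\rm HS}^2,$$
where $D^\kappa$ is the integral operator of a kernel $\kappa(d(\cdot,\cdot))$ and $T_\pi$ is the conditional expectation of the plan $\pi$. For strictly monotone $\kappa$, that work shows that a plan of zero penalty is an isometry, *provided that it is induced by an injective map*. A convex solver need not return such a plan. Chung et al. [2026] prove that the resulting discrepancy is a pseudometric and leave open the description of its zero class.

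On graphs, plans of zero penalty are the fractional isomorphisms of Tinhofer [1986], which Grebík and Rocha [2022] extend to graphons. They often exist between non-isomorphic objects. Exactness is known for finite matrices under spectral or genericity conditions [Aflalo et al., 2015, Dym, 2018]. For metric measure spaces, distance distributions determine certain special shapes [Mémoli and Needham, 2022]. The second-order profile distance of Hur et al. [2026] is a metric, but like GW it integrates against $\pi\otimes\pi$.

**This paper.** We study the zero class for geodesic distances on closed Riemannian manifolds, the setting of the consistency theory in Chung [2025]. No single kernel suffices, even for surfaces of positive curvature. We therefore average the penalty over the kernels $e^{-st}$, $0\le s\le1$. The result is still a convex quadratic program over the same transport polytope.

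**Geometric fidelity.** One would expect coverings to defeat this relaxation. Two covers of one manifold, of equal degree, admit a plan that intertwines their heat operators. We prove that geodesic distance removes this obstruction in every dimension. The penalty detects when each geodesic stops minimizing, and these times determine the covering. We then handle the remaining, continuous, obstructions for surfaces and in negative curvature (Theorem 1).

**Statistical and computational guarantees.** If the manifold has no symmetry, the penalty $\mathcal R$ and the GW objective $\mathcal G$ satisfy $\mathcal R\le\mathcal G\le C\sqrt{\mathcal R}$ on all plans, whatever the second space (Theorem 2). The risk bounds of Chung et al. [2026] concern the value of the objective. We obtain convergence of the plan itself (Theorem 3).

**Contributions.**

1. **Exactness.** The convex penalty identifies surfaces, negatively curved manifolds and generic manifolds. Among surfaces, we leave out only tori and Klein bottles with a local continuous symmetry.
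2. **All minimizers.** For a finite symmetry group, the zero set is the simplex spanned by the isomorphisms.
3. **Recovery.** We prove a stability inequality and a rate for learning the isometry from independent samples.

**Organization.** Section 2 states the population results. Section 3 treats the empirical program. All proofs are in the Appendix.

## 2 Methodology

**Notations.** Let $\mathcal X=(M,d_M,\mathbb P_X)$ and $\mathcal Y=(N,d_N,\mathbb P_Y)$ be compact metric probability spaces, scaled so that their diameters are at most $1$. We call $\mathcal X$ a *weighted manifold* if $M$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$, $d_M$ is its geodesic distance, and $\mathbb P_X$ has a positive continuous density $p_X$.

An *isomorphism* is an isometry $\phi:M\to N$ with $\phi_\#\mathbb P_X=\mathbb P_Y$. The set of these is $\mathrm{Iso}(\mathcal X,\mathcal Y)$, and $\pi_\phi:=(\mathrm{Id},\phi)_\#\mathbb P_X$. For $\pi\in\Pi(\mathbb P_X,\mathbb P_Y)$ and $\kappa\in C[0,1]$, put
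$$(T_\pi b)(x):=\mathbb E_\pi[b(Y)\mid X=x],\qquad (D^\kappa_{\mathbb P_X}a)(x):=\int\kappa(d_M(x,z))\,a(z)\,\mathbb P_X(dz).$$

**Gromov–Wasserstein discrepancy.** For independent pairs $(X,Y),(X',Y')\sim\pi$, the GW objective is
$$\mathcal G(\pi):=\mathbb E\,|d_M(X,X')-d_N(Y,Y')|^2 .$$

**Proposed method.** We keep the commutator of Chung [2025] and vary its bandwidth.

**Definition 1** (Averaged penalty). *With $\kappa_s(t):=e^{-st}$, let*
$$C^\kappa_\pi:=D^\kappa_{\mathbb P_X}T_\pi-T_\pi D^\kappa_{\mathbb P_Y},\qquad \mathcal R(\pi):=\int_0^1\|C^{\kappa_s}_\pi\|_{\rm HS}^2\,ds .$$

**Lemma 1.** *For compact metric probability spaces the following hold.*

1. *$\mathcal R$ is convex and weakly lower semicontinuous, and $\mathcal R\le\mathcal G$.*
2. *$\mathcal R(\pi)=0$ if and only if $C_\pi^\kappa=0$ for every continuous $\kappa$.*
3. *If plans between three spaces satisfy $T_\pi=T_{\pi_1}T_{\pi_2}$, then $\sqrt{\mathcal R(\pi)}\le\sqrt{\mathcal R(\pi_1)}+\sqrt{\mathcal R(\pi_2)}$.*

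*Proof.* See Appendix A.1. □

Parts 1 and 3 adapt single-kernel facts from Chung [2025] and Chung et al. [2026].

**Assumption 1.** *$\mathcal X$ is a weighted manifold satisfying at least one of the following.*

*(A1) $M$ is a surface. If it is a torus or a Klein bottle, no nonzero Killing field of its universal cover preserves the lifted density.*

*(A2) $M$ has negative sectional curvature.*

*(A3) Some nonempty open subset of $M$ contains no nonconstant smooth curve along which all of the following functions are constant: $\mathbb P_X(B(\cdot,r))$ for $r>0$, $\Delta^j\mathrm{Scal}$ for $j\ge0$, and, if $p_X$ is smooth, $\Delta^jp_X$ for $j\ge0$.*

Condition (A3) holds as soon as the gradients of the $\Delta^j\mathrm{Scal}$ span the tangent space at one point $x_0$. This property is open in the $C^\infty$ topology and passes to finite covers. It is also dense. Indeed, if $u$ vanishes to order $2j+3$ at $x_0$, the conformal factor $e^{2u}$ leaves the first $j$ gradients at $x_0$ unchanged. It adds $-2(d-1)\nabla\Delta^{j+1}u(x_0)$ to the next one, and this vector can be prescribed.

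**Theorem 1.** *Let $\mathcal X$ satisfy Assumption 1, and let $\mathcal Y$ be any weighted manifold.*

1. *If $\mathcal R(\pi)=0$, then every $(x,y)\in\operatorname{supp}\pi$ satisfies $y=\phi(x)$ for some $\phi\in\mathrm{Iso}(\mathcal X,\mathcal Y)$. In particular, $\min\mathcal R=0$ if and only if $\mathcal X$ and $\mathcal Y$ are isomorphic.*
2. *If $\mathrm{Iso}(\mathcal X,\mathcal X)$ is finite, then*
$$\{\pi:\mathcal R(\pi)=0\}=\operatorname{conv}\{\pi_\phi:\phi\in\mathrm{Iso}(\mathcal X,\mathcal Y)\}.$$

*Proof.* See Appendix A.3. □

With Lemma 1, this makes $(\min\mathcal R)^{1/2}$ a metric on the isomorphism classes covered by Assumption 1. The finiteness in part 2 is automatic, except on rotationally symmetric spheres and projective planes.

Part 2 is the best that convexity allows, since a nonnegative convex penalty that vanishes on isomorphisms must vanish on their mixtures. It also shows that any feature cost, minimized over the zero set, attains its minimum at an isomorphism.

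**Theorem 2.** *Let $\mathcal X$ satisfy Assumption 1, with $\mathrm{Iso}(\mathcal X,\mathcal X)=\{\mathrm{Id}\}$. There is a constant $C=C(\mathcal X)$ with the following property. For every compact metric probability space $\mathcal Y$ of diameter at most $1$, there is a Borel map $\psi:N\to M$ such that every $\pi\in\Pi(\mathbb P_X,\mathbb P_Y)$ satisfies*
$$\int d_M(x,\psi(y))^2\,d\pi\le C\sqrt{\mathcal R(\pi)},\qquad \mathcal R(\pi)\le\mathcal G(\pi)\le C\sqrt{\mathcal R(\pi)}.$$

*Proof.* See Appendix A.4. □

Here $\mathcal Y$ may be a mesh or a noisy sample. Any minimizer of the convex problem has GW cost at most $C\sqrt{\min\mathcal G}$.

**Motivation.** Two examples explain the choice of penalty.

*One kernel is not enough.* Fix a strictly monotone $\kappa$, and take a round sphere and a round projective plane with uniform measures. On each, $D^\kappa1$ is a constant, which tends to $\kappa(0)$ from the same side as the radius shrinks. Choose the radii so that the two constants agree. The product coupling then has $C^\kappa_\pi=0$.

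*Short distances are not enough.* Let $M$ and $N$ be non-isometric covers, of equal degree, of a hyperbolic surface $Z$, as in Sunada [1985]. Give them uniform measures. Let $T_\pi$ average over the fibres of $N\to Z$ and then pull back to $M$. This operator intertwines the heat semigroups. It also intertwines $D^\kappa$ whenever $\kappa$ is constant beyond the injectivity radius of $Z$, because smaller balls lift isometrically. Theorem 1 therefore needs kernels that reach the cut locus.

## 3 Algorithm

Given samples $X_1,\dots,X_{n_X}$ and $Y_1,\dots,Y_{n_Y}$, set $(\hat D^s_X)_{ii'}=e^{-s\,d_M(X_i,X_{i'})}$ and define $\hat D^s_Y$ likewise. The empirical problem is
$$\min_{\pi\in\Pi(\hat{\mathbb P}_X,\hat{\mathbb P}_Y)}\hat{\mathcal R}(\pi),\qquad \hat{\mathcal R}(\pi):=\frac1{n_Xn_Y}\int_0^1\big\|n_Y\hat D^s_X\pi-n_X\pi\hat D^s_Y\big\|_F^2\,ds .$$
This is a convex quadratic program in $n_Xn_Y$ variables, whose coefficients are integrals of exponentials. The Frank–Wolfe scheme used by Chung [2025] applies to it.

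**Consistency.** Let $\hat\pi$ be any plan with $\hat{\mathcal R}(\hat\pi)\le\min\hat{\mathcal R}+\delta$, and put
$$w:=W_2(\mathbb P_X,\hat{\mathbb P}_X)+W_2(\mathbb P_Y,\hat{\mathbb P}_Y).$$

**Theorem 3.** *Let $\mathcal X$ satisfy Assumption 1, and let $\mathcal Y$ be a weighted manifold. As $w,\delta\to0$, we have $\hat{\mathcal R}(\hat\pi)\to0$ if and only if $\mathcal X$ and $\mathcal Y$ are isomorphic. In that case every weak limit point of $\hat\pi$ has zero penalty, and so is described by Theorem 1. If there is exactly one isomorphism $\phi$, then*
$$\int d_N(\phi(x),y)^2\,d\hat\pi\le C(\mathcal X)\,\big(\underbrace{\sqrt\delta}_{\text{optimization}}+\underbrace{w}_{\text{sampling}}\big).$$

*Proof.* See Appendix A.5. □

The constants in Theorems 2 and 3 are not explicit, and we do not claim that the exponents are optimal.

## References

Y. Aflalo, A. Bronstein, and R. Kimmel. On convex relaxation of graph isomorphism. *PNAS*, 112, 2015.

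R. L. Bishop and B. O'Neill. Manifolds of negative curvature. *Trans. Amer. Math. Soc.*, 145, 1969.

A. Chirvasitu. Quantum rigidity of negatively curved manifolds. arXiv:1503.07984, 2015.

J. Chung. Learning geometry preserving optimal transport plan via convex relaxation. Manuscript, 2025.

J. Chung, E. Song, W. H. Kim, and G. Park. Convex distance operator transport: A convex and geometry-preserving formulation. *ICML*, 2026. arXiv:2606.02047.

N. Dym. Exact recovery with symmetries for the doubly-stochastic relaxation. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 42, 2022.

Y. Hur, Y. Khoo, and J. Wang. Distance profile distance hierarchy for Gromov–Wasserstein. arXiv:2612.37398, 2026.

C. Lange. Orbifolds from a metric viewpoint. *Geom. Dedicata*, 209, 2020.

A. Lytchak. Singular Riemannian foliations on spaces without conjugate points. In *Differential Geometry*, World Scientific, 2009.

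F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 11, 2011.

F. Mémoli and T. Needham. Distance distributions and inverse problems for metric measure spaces. *Stud. Appl. Math.*, 149, 2022.

R. Mendes and M. Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. *Geom. Funct. Anal.*, 30, 2020.

T. Sunada. Riemannian coverings and isospectral manifolds. *Ann. of Math.*, 121, 1985.

M. E. Taylor. *Pseudodifferential Operators*. Princeton University Press, 1981.

G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. *Computing*, 36, 1986.

T. Vayer, L. Chapel, R. Flamary, R. Tavenard, and N. Courty. Fused Gromov–Wasserstein distance for structured objects. *Algorithms*, 13, 2020.

## A Appendix

### A.1 Proof for Lemma 1

The map $\pi\mapsto T_\pi$ is affine, which gives convexity. Weak convergence of plans with fixed marginals implies weak operator convergence of $T_\pi$. Lower semicontinuity then follows from Fatou's lemma.

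By Lemma 1 of Chung [2025], the operator $C_\pi^\kappa$ has the kernel
$$\mathbb E\big[\kappa(d_M(X',X))-\kappa(d_N(Y',Y))\mid X'=x,\ Y=y\big].$$
Each $\kappa_s$ is $1$-Lipschitz, so Jensen's inequality gives $\mathcal R\le\mathcal G$.

The same formula shows that $\kappa\mapsto C^\kappa_\pi$ is linear and continuous on $C[0,1]$. If it vanishes on all $\kappa_s$, differentiating at $s=0$ shows that it vanishes on polynomials, hence everywhere. This proves part 2.

For part 3, note that $C^\kappa_\pi=C^\kappa_{\pi_1}T_{\pi_2}+T_{\pi_1}C^\kappa_{\pi_2}$ and that conditional expectations are contractions. □

### A.2 Equitable algebras

We use a continuous form of the equitable partitions behind fractional isomorphism [Tinhofer, 1986, Grebík and Rocha, 2022]. The link between Laplace-invariant algebras and equidistant partitions follows the viewpoint of Mendes and Radeschi [2020].

Let $S$ be a weighted manifold $M$, or a disjoint union $M\sqcup N$ of two. Let $p$ be the density on $S$, and let integral operators act on each component separately.

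A closed unital subalgebra $\mathfrak A\subset C(S)$ is *equitable* if it is invariant under every $D^\kappa$. Write $x\sim y$ if all functions in $\mathfrak A$ agree at $x$ and $y$. When $S=M\sqcup N$, we also require that some point of $M$ be equivalent to some point of $N$.

By Stone–Weierstrass, $\mathfrak A$ consists of all continuous functions that are constant on classes. A union of classes is called *saturated*. Put $\mathfrak A^\infty:=\mathfrak A\cap C^\infty(S)$.

**Lemma 2.** *Let $\mathfrak A$ be equitable.*

1. *The components of $S$ have the same dimension $d$, and $p\in\mathfrak A$.*
2. *If $x\sim y$, then $\mathrm{vol}\,B(x,r)=\mathrm{vol}\,B(y,r)$ for all $r$. Moreover (lifting), for each $x'$ in the component of $x$ there is $y'\sim x'$ with $d(y,y')=d(x,x')$.*
3. *$\mathfrak A^\infty$ is dense in $\mathfrak A$, contains $\mathrm{Scal}$, and is closed under $\Delta$ and under $(a,b)\mapsto\langle\nabla a,\nabla b\rangle$.*
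4. *The closure $\mathcal H$ of $\mathfrak A+i\mathfrak A$ in $L^2(S,\mathrm{vol})$ is invariant under $U_t:=e^{-it\sqrt{-\Delta}}$. Its continuous elements lie in $\mathfrak A+i\mathfrak A$.*

*Proof.* Fix a smooth $\chi\ge0$ on $[0,\infty)$ that is positive exactly on $[0,1)$, and let $k_\varepsilon(t)=\chi(t^2/\varepsilon^2)$. On a component of dimension $d$ we have $\varepsilon^{-d}D^{k_\varepsilon}1\to c_dp$, with $c_d>0$. Comparing equivalent points proves part 1.

Hence $\mathfrak A$ is invariant under $A^\kappa a:=D^\kappa(a/p)$, which integrates against volume. It follows that the image of volume under $z\mapsto(d(x,z),[z])$ depends only on the class $[x]$. Taking the first marginal and the support of this measure proves part 2.

For small $\varepsilon$, the operator $J_\varepsilon a:=A^{k_\varepsilon}a/A^{k_\varepsilon}1$ maps $\mathfrak A$ into $\mathfrak A^\infty$. It is bounded from $L^2$ to $C(S)$, and $J_\varepsilon a\to a$ uniformly for continuous $a$. This gives the density in part 3 and the last claim of part 4.

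The bounded self-adjoint operator
$$L_\varepsilon a:=\varepsilon^{-d-2}\big(A^{k_\varepsilon}a-a\,A^{k_\varepsilon}1\big)$$
preserves $\mathfrak A$. By Taylor expansion in normal coordinates, $L_\varepsilon a\to c\,\Delta a$ uniformly for smooth $a$, with $c>0$. So $\mathfrak A^\infty$ is closed under $\Delta$, and contains $2\langle\nabla a,\nabla b\rangle=\Delta(ab)-a\Delta b-b\Delta a$. The volume expansion of small balls gives $\mathrm{Scal}\in\mathfrak A$.

Finally, the orthogonal projection $E$ onto $\mathcal H$ commutes with $L_\varepsilon$. Therefore $\langle E\Delta u,v\rangle=\langle Eu,\Delta v\rangle$ for smooth $u,v$. Thus $E$ preserves each eigenspace of $\Delta$ and commutes with $U_t$. □

By lifting, every class meets every component, and the distance to a nonempty compact saturated set belongs to $\mathfrak A$. In particular, the restriction $\mathfrak A|_M$ is an equitable algebra on $M$.

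**Lemma 3.** *Let $b\in\mathfrak A^\infty$ and $t\in\mathbb R$. On $\{\nabla b\ne0\}$ define $g_t(x):=\exp_x(t\nabla b/|\nabla b|)$.*

1. *If $x\sim y$, then $g_t(x)\sim g_t(y)$.*
2. *If $F\subset\{\nabla b\neq0\}$ is compact and saturated, then $g_t(F)$ is saturated.*

*Proof.* We use two standard facts [Taylor, 1981].

- Egorov's theorem: for smooth $c$, the operator $Q=U_{-t}\,c\,U_t$ is pseudodifferential of order zero, with principal symbol $q(x,\xi)=c(\exp_x(t\xi/|\xi|))$.
- If $a$ is smooth and supported in $\{\nabla b\ne0\}$, then $e^{-inb}Q(ae^{inb})\to a\,q(\cdot,\nabla b)$ in $L^2$ as $n\to\infty$.

Take such an $a$ in $\mathfrak A^\infty$, and put $u_n=ae^{inb}\in\mathcal H$. Then
$$e^{-inb}\,U_{-t}\,c\,U_tu_n\longrightarrow a\cdot(c\circ g_t)\quad\text{in }L^2. \tag{1}$$
If $c\in\mathfrak A^\infty$, the left side lies in $\mathcal H$, so the limit lies in $\mathfrak A$. Choosing $a$ as a function of $|\nabla b|^2$ with $a(x)\ne0$ proves part 1.

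Pairing (1) with $a$ gives $\int c\,|U_tu_n|^2\to\int a^2\,(c\circ g_t)$ for every smooth $c$. Take $c=k_\varepsilon(d(z,\cdot))$. Since $|U_tu_n|^2\in\mathfrak A$, the limit depends only on $[z]$. It is positive for all small $\varepsilon$ exactly when $z\in g_t(\operatorname{supp}a)$, so this set is saturated.

Now take $a=J_\delta\big((\delta-d(\cdot,F))_+\big)$. Its support contains $F$ and lies within distance $2\delta$ of $F$. Intersecting over small $\delta$ proves part 2. □

Let $H_x:=\{\nabla a(x):a\in\mathfrak A^\infty\}$. For $x\sim y$, Lemma 2(3) shows that $\nabla a(x)\mapsto\nabla a(y)$ is a well-defined isometry $L_{xy}$ of $H_x$ onto $H_y$. Call $x$ *regular* if $H_x=T_xS$.

The regular set is open and saturated. A regular class is finite, because $\mathfrak A^\infty$ supplies coordinates near each of its points. We also have the following fact:

$(\ast)$ *A nonempty open set without regular points contains a nonconstant smooth curve that lies in one class.*

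To see this, pass to the open subset where $\dim H_x$ is largest, and integrate a nonzero local section of $H^\perp$.

The next lemma removes the covering obstruction. Its first step is akin to Lange's [2020] description of discrete submetries as orbifold coverings. The other two steps use the cut locus.

**Lemma 4.** *Suppose that an equitable algebra on $M\sqcup N$ has a regular point. Then $\{(x,y)\in M\times N:x\sim y\}$ is the union of the graphs of finitely many isomorphisms.*

*Proof.* **Step 1: a common cover.** Each component contains a regular point $x$, and every other point $z$ of that component equals $\exp_x\nabla b(x)$ for some $b\in\mathfrak A^\infty$. By Lemma 3(2), $z$ lies in a finite saturated set. Thus all classes are finite, and by $(\ast)$ the regular points are dense.

Let $x\in M$ be regular, let $y\in N$ satisfy $y\sim x$, and let $\iota$ be the injectivity radius of $M$. By Lemma 3(1), the smooth map
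$$\phi_{xy}:=\exp_y\circ L_{xy}\circ\exp_x^{-1}:B(x,\iota)\to N$$
satisfies $\phi_{xy}(z)\sim z$.

Any smooth map $\phi$ with $\phi(z)\sim z$ satisfies $d\phi_z^*\nabla a(\phi z)=\nabla a(z)$ for all $a\in\mathfrak A^\infty$. At regular points this says $d\phi_z=L_{z,\phi z}$. By density, $\phi$ is a local isometry.

Let $W$ be the space of germs of such maps from $M$ to $N$, with source and target maps $q_M$ and $q_N$. A local isometry of a connected domain is determined by its value and differential at one point. Hence:

$(\ast\ast)$ *Over a regular pair $x\sim y$ there is exactly one germ, that of $\phi_{xy}$.*

Using a nearby regular point, every germ at any $z$ therefore extends uniquely to $B(z,\iota/2)$. So $q_M$ is a finite covering. With the pulled-back metric, $q_N$ is a local isometry of a compact manifold, hence also a Riemannian covering.

The image of $(q_M,q_N)$ is closed and contains all regular equivalent pairs. By lifting, these are dense among the equivalent pairs. Thus the image is the whole relation on $M\times N$.

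**Step 2: the cut times agree.** Let $c\in W$ lie over a regular pair $(x,y)$. We claim that a geodesic segment $\sigma$ starting at $c$ projects to a minimizing segment in $M$ if and only if it does so in $N$.

By symmetry and continuity, it suffices to prove "only if" for a dense set of endpoints $z\in M\setminus(\mathrm{Cut}(x)\cup\{x\})$.

Over a small ball of $M$, the sheets of $W$ are local isometries $\phi_1,\dots,\phi_n$. By lifting, the closed sets $\{z:d_N(y,\phi_jz)=d_M(x,z)\}$ cover the ball, so the union of their interiors is dense. We may therefore assume that
$$d_N(y,\phi_j(\cdot))=d_M(x,\cdot)\quad\text{near }z .$$
Differentiating shows that $d\phi_j$ takes the minimizing direction from $z$ to $x$ to the minimizing direction from $\phi_jz$ to $y$. These two minimizing segments have equal length. They are thus the projections of one geodesic of $W$, which starts at the germ of $\phi_j$ at $z$. It ends over $(x,y)$, hence at $c$ by $(\ast\ast)$. Its reverse is $\sigma$, which proves the claim.

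**Step 3: each component has one sheet.** Let $W_0$ be a component of $W$, and choose $c\in W_0$ over a regular pair $(x,y)$. Put
$$A=q_M^{-1}(x)\cap W_0,\qquad B=q_N^{-1}(y)\cap W_0 .$$
By $(\ast\ast)$, $A\cap B=\{c\}$. Suppose that $A\cup B\neq\{c\}$, and let $a$ be a point of $(A\cup B)\setminus\{c\}$ nearest to $c$. By symmetry, assume $a\in A$. Let $\sigma:[0,2\ell]\to W_0$ be a minimizing segment from $c$ to $a$.

For $t>\ell$, the projection of $\sigma|_{[0,t]}$ to $M$ is not minimizing. By Step 2, neither is its projection to $N$. Hence some $b\in B\setminus\{c\}$ satisfies $d(b,\sigma(t))<t$. Letting $t\downarrow\ell$, we find $b\in B\setminus\{c\}$ with $d(b,\sigma(\ell))\le\ell$.

Since $d(c,b)\ge2\ell$, the path from $c$ through $\sigma(\ell)$ to $b$ is minimizing and has no corner. So $b=\sigma(2\ell)=a$, which contradicts $A\cap B=\{c\}$.

Both coverings therefore have one sheet on $W_0$, and $q_N\circ(q_M|_{W_0})^{-1}$ is an isometry. It preserves classes, hence the density, so it is an isomorphism. □

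### A.3 Proof for Theorem 1

**Proposition 1.** *Let $\mathcal X$ satisfy Assumption 1, and let $\mathfrak A$ be equitable on $M\sqcup N$. If $x\in M$, $y\in N$ and $x\sim y$, then $y=\phi(x)$ for some isomorphism $\phi$.*

*Proof.* **Case (A3).** The functions listed in (A3) are constant on classes, by the definition of an equitable algebra and Lemma 2 applied to $\mathfrak A|_M$. By $(\ast)$ there is a regular point, and Lemma 4 applies.

**Case (A2).** This case is in the spirit of the rigidity results of Lytchak [2009] and Chirvasitu [2015], although it uses neither. By $(\ast)$ and Lemma 4, it suffices to show that no class of $\mathfrak A|_M$ contains a nonconstant smooth curve.

Let $\tilde M$ be the universal cover. For a deck transformation $\gamma\neq1$, put $d_\gamma(z)=d(z,\gamma z)$. Then $2\,\mathrm{inj}=\min_\gamma d_\gamma$, and the minimum is locally finite. Each $d_\gamma$ is smooth, is minimal exactly on the axis of $\gamma$, and is strictly convex along every other geodesic [Bishop and O'Neill, 1969].

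*The injectivity radius is constant on classes.* Let $V(r)$ and $\tilde V(r)$ be the volumes of the balls about $x$ and about a lift $\tilde x$. Put $i=\mathrm{inj}(x)$. The function $\tilde V$ is smooth on $(0,\infty)$, and $V=\tilde V$ on $(0,i]$.

Choose $\gamma$ with $d_\gamma(\tilde x)=2i$, and let $m$ be the midpoint of $\tilde x$ and $\gamma\tilde x$. For small $\varepsilon$, the $\varepsilon$-balls about $m$ and $\gamma^{-1}m$ are disjoint, lie in $B(\tilde x,i+\varepsilon)$, and have the same image in $M$. Hence $(\tilde V-V)(i+\varepsilon)\ge c\,\varepsilon^d$ for some $c>0$. So $i$ is the first radius at which $V$ fails to be $C^\infty$, and Lemma 2(2) gives the claim.

*The set $F$ where $\mathrm{inj}$ is maximal is finite.* Otherwise its lift accumulates at a point $z$, in some unit direction $e$. Every $d_\gamma$ that attains the minimum at $z$ has nonnegative derivative along $e$. Let $\sigma(t)=\exp_z(te)$. For small $t>0$, strict convexity gives $d_\gamma(\sigma(t))>2\max\mathrm{inj}$ for all $\gamma$, except possibly those with axis $\sigma$. Moving slightly off $\sigma$ makes the inequality hold for these as well. This is a contradiction.

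*No class contains a curve.* The set $F$ is finite and saturated. So $\mathfrak A|_M$ contains a smooth function equal to $d(\cdot,F)^2$ near $F$. Apply Lemma 3(2) to a small distance level of $F$. This shows that
$$\{\exp_xv:x\in F,\ |v|=\ell\}$$
is saturated for every $\ell$. Consequently, the countable set $\{d(\tilde z,\tilde x):\tilde x\in\tilde F\}$ depends only on $[z]$, where $\tilde F$ is the preimage of $F$.

Along a lifted curve in a class, each distance $d(\cdot,\tilde x)$ is continuous and takes countably many values, so it is constant. If the curve has velocity $v\ne0$ at $\tilde z$, then $\exp_{\tilde z}^{-1}\tilde F\subset v^\perp$. But $\exp_{\tilde z}^{-1}$ is $1$-Lipschitz, and every point of $\tilde M$ lies within distance $1$ of $\tilde F$. So $\exp_{\tilde z}^{-1}\tilde F$ cannot lie in a hyperplane.

**Case (A1).** By Lemma 4, we may assume $\dim H_z\le1$ everywhere. By Lemma 2, $N$ is a surface with the same area as $M$.

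Suppose first that $H_z=0$ everywhere. Then $S$ is a single class, so curvature and density are constant on $S$. Negative curvature is excluded by Case (A2), and zero curvature by (A1). Thus $M$ and $N$ are isometric round spheres or isometric round projective planes. These are homogeneous, and the claim follows.

Otherwise, choose $b\in\mathfrak A^\infty$ and a class $F$ on which $\nabla b\ne0$. Near $F$, every function in $\mathfrak A^\infty$ is constant along the level curves of $b$. So $F$ is a finite union of smooth circles. For $x\in F$, let $P_x$ parametrize its circle by arclength, with $P_x(0)=x$, and put
$$\Psi_x(t,\theta):=g_t(P_x(\theta)),\qquad(t,\theta)\in\mathbb R^2 .$$
By Lemma 3(1), the class of $\Psi_x(t,\theta)$ depends only on $t$. The same is then true of the Gauss curvature $K(t)$, the density, and $b$. By Lemma 2(3), the geodesic curvature $k=\operatorname{div}(\nabla b/|\nabla b|)$ is constant on $F$. The Jacobi equation now shows that every $\Psi_x$ pulls the metric back to the same tensor
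$$dt^2+h(t)^2d\theta^2,\qquad h''+Kh=0,\quad h(0)=1,\quad h'(0)=k .$$

*The function $h$ has a zero.* Otherwise, for $x\in F\cap M$, the map $\Psi_x$ is a local isometry from a complete plane, hence the universal covering of $M$. A deck transformation preserves $b$. It therefore takes $\{t=0\}$ to a line $\{t=\text{const}\}$, and normal geodesics to normal geodesics. The line field $\partial_t$ descends to $M$, so $M$ has Euler characteristic zero. The Killing field $\partial_\theta$ then contradicts (A1).

At a zero $t_0$ of $h$, the map $\Psi_x(t_0,\cdot)$ is a constant $o$, and
$$\Psi_x(t,\theta)=\exp_o((t-t_0)e(\theta)),$$
where the unit vector $e(\theta)$ rotates at speed $|h'(t_0)|>0$. Thus $h^2$ is symmetric about $t_0$, and the least period of $\Psi_x$ in $\theta$ is $\Theta=2\pi/|h'(t_0)|$. In particular, $|h'|$ takes the same value at all zeros.

*The function $h$ has a second zero.* Otherwise $\exp_o$ is a covering of a compact surface, so $o$ has a preimage $o'\ne0$. The lift of $b$ is a function of the distance to $0$, and also of the distance to $o'$. Its gradient is nonzero on the circle of radius $|t_0|$. At each point of this circle, the geodesic to $o'$ must therefore be radial. So $o'$ lies on every line through $0$, which is impossible.

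By the symmetry of $h^2$, there are consecutive zeros $t_0<0<t_1$. Collapse the boundary circles of $[t_0,t_1]\times\mathbb R/\Theta\mathbb Z$ to two poles. The polar description above shows that this gives a smooth Riemannian sphere $\Sigma$, independent of $x$. Each $\Psi_x$ induces a Riemannian covering from $\Sigma$ onto the component of $x$. Its degree is $1$ or $2$, and is the same for $M$ and $N$ because their areas agree.

In degree $2$, the deck involution preserves $b$, so it permutes the meridians and hence the poles. As it has no fixed point, it must be $(t,\theta)\mapsto(t_0+t_1-t,\theta+\Theta/2)$.

In either degree, for $x_0\in F\cap M$ and $y_0\in F\cap N$, the map $\phi=\Psi_{y_0}\circ\Psi_{x_0}^{-1}$ is therefore a well-defined isometry. It preserves classes and sends $x_0$ to $y_0$.

Finally, let $x\sim y$ be arbitrary. A shortest segment from $F$ to $x$ gives $x=g_t(x_0)$ with $x_0\in F\cap M$. By Lemma 3(2), $y=g_t(y_0)$ for some $y_0\in F\cap N$. The isomorphism $\phi$ just constructed preserves $b$ and so commutes with $g_t$. Hence $\phi(x)=y$. □

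*Proof of Theorem 1.* Let $\mathcal R(\pi)=0$. Let $\mathfrak A$ consist of the pairs $(a,b)\in C(M)\times C(N)$ with $a(x)=b(y)$ on $\operatorname{supp}\pi$. This is a closed unital algebra. We have
$$\int(a(x)-b(y))^2d\pi=\langle a,a-T_\pi b\rangle+\langle b,b-T_\pi^*a\rangle, \tag{2}$$
so membership in $\mathfrak A$ is equivalent to $T_\pi b=a$ and $T_\pi^*a=b$. By Lemma 1(2), each self-adjoint operator $D^\kappa$ preserves these two conditions. Thus $\mathfrak A$ is equitable, and Proposition 1 proves the first claim of part 1. The second follows because the minimum is attained and $\mathcal R(\pi_\phi)=0$.

For part 2, let $\phi_1,\dots,\phi_n$ be the isomorphisms. By part 1, a plan of zero penalty has $T_\pi b=\sum_jw_j\,(b\circ\phi_j)$, with measurable weights $w_j\ge0$ that sum to $1$. The identity $C_\pi^\kappa=0$ reads
$$\sum_j\big(w_j(\phi_j^{-1}y)-w_j(x)\big)\,\kappa\big(d_N(\phi_jx,y)\big)=0\quad\text{for a.e. }(x,y). \tag{3}$$

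The bisector of two distinct points is a null set. Indeed, at almost every point of it the two distance functions have the same value and gradient, which would force the two points to coincide. The fixed set of a nontrivial isometry lies in a bisector, so it is null as well.

Hence the $n$ distances in (3) are distinct almost everywhere. Taking $\kappa(t)=1,t,\dots,t^{n-1}$ gives $w_j(\phi_j^{-1}y)=w_j(x)$ for almost every $(x,y)$. Each $w_j$ is therefore constant. The reverse inclusion follows from convexity. □

### A.4 Proof for Theorem 2

Write $\varepsilon=\sqrt{\mathcal R(\pi)}$ and $T=T_\pi$. Let $\mathcal K$ be the space of kernels $\eta=\int_0^1v(s)\kappa_s\,ds$ with $v\in L^2[0,1]$. By Cauchy–Schwarz, $\|C^\eta_\pi\|_{\rm HS}\le\|v\|_2\,\varepsilon$. The closure of $\mathcal K$ in $C^1[0,1]$ contains all $\kappa_s$, hence all polynomials, so $\mathcal K$ is dense in $C^1[0,1]$.

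**Stable descriptors.** A *descriptor* is an expression built from the constant $1$ by linear combinations, squares, and the operators $D^\eta$ with $\eta\in\mathcal K$. Evaluated on $\mathcal X$ and $\mathcal Y$, it gives functions $a$ and $b$ that are bounded independently of $\mathcal Y$. We claim that
$$\|Tb-a\|_1+\|T^*a-b\|_1\le C\varepsilon,\qquad\int(a(x)-b(y))^2d\pi\le C\varepsilon, \tag{4}$$
where $C$ depends only on the expression.

By (2), the first bound implies the second. The first follows by induction from the identities
$$T(b^2)-a^2=2a(Tb-a)+\mathbb E[(b(Y)-a(X))^2\mid X],$$
$$TD^\eta_{\mathbb P_Y}b-D^\eta_{\mathbb P_X}a=D^\eta_{\mathbb P_X}(Tb-a)-C^\eta_\pi b,$$
and their analogues for $T^*$.

**An embedding by descriptors.** The closure of the descriptors on $M\sqcup M$ is equitable. By Proposition 1 and the absence of symmetries, descriptors separate the points of $M$. They are therefore dense in $C(M)$.

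Choose a smooth nondecreasing $\eta_0$ that equals $t^2$ near $0$ and is constant beyond half the injectivity radius. The function $\eta_0(d_M(x,z))$ is smooth on $M\times M$. As $z$ varies, these functions of $x$ separate points, and their gradients span each tangent space. By compactness, finitely many of them form a smooth embedding, which is bi-Lipschitz.

Each of them can be approximated in Lipschitz norm by $D^{\eta_0}_{\mathbb P_X}a$, where $a$ is a descriptor close to a normalized bump at $z$. We then replace $\eta_0$ by a $C^1$-close element of $\mathcal K$. Small Lipschitz perturbations of a bi-Lipschitz map are bi-Lipschitz. So there is a vector $\Phi$ of descriptors with
$$d_M(x,x')\le C|\Phi(x)-\Phi(x')|.$$

Let $\Phi'$ be the same vector evaluated on $\mathcal Y$. Let $\psi(y)$ be a Borel choice of minimizer of $|\Phi(\cdot)-\Phi'(y)|$. Then $d_M(x,\psi(y))\le2C|\Phi(x)-\Phi'(y)|$, and (4) gives the first inequality of the theorem.

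**The GW bound.** Take $\eta=\int_0^{1/2}\kappa_s\,ds$. Both $\eta$ and $\eta^2$ lie in $\mathcal K$, and $|\eta'|$ is bounded below on $[0,1]$. With $D=D^\eta_{\mathbb P_X}$ and $D'=D^\eta_{\mathbb P_Y}$, there is $c>0$ such that
$$c\,\mathcal G(\pi)\le\mathbb E\,|\eta(d_M(X,X'))-\eta(d_N(Y,Y'))|^2=\|D\|_{\rm HS}^2+\|D'\|_{\rm HS}^2-2\langle DT,TD'\rangle_{\rm HS}.$$
We have $\|D\|_{\rm HS}^2-\|D'\|_{\rm HS}^2=\langle1,C^{\eta^2}_\pi1\rangle=O(\varepsilon)$ and $\langle DT,TD'\rangle_{\rm HS}=\|DT\|_{\rm HS}^2+O(\varepsilon)$. Up to $O(\varepsilon)$, the right side is therefore twice
$$\|D\|_{\rm HS}^2-\|DT\|_{\rm HS}^2=\int\mathbb E\operatorname{Var}\big(\eta(d_M(z,X))\mid Y\big)\,\mathbb P_X(dz)\le\mathbb E\,d_M(X,\psi(Y))^2\le C\varepsilon .$$
The bound $\mathcal R\le\mathcal G$ is part of Lemma 1. □

### A.5 Proof for Theorem 3

An optimal $W_2$ coupling $Q$ of two measures on the same space satisfies $\sqrt{\mathcal R(Q)}\le\sqrt{\mathcal G(Q)}\le2W_2$. As in Chung [2025], glue a plan on both sides to such couplings between the population and empirical measures. Lemma 1(3), used in both directions, gives
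$$\big|(\min\hat{\mathcal R})^{1/2}-(\min\mathcal R)^{1/2}\big|\le2w .$$
Together with Theorem 1, this proves the first claim.

Suppose that the spaces are isomorphic, and let $\tilde\pi\in\Pi(\mathbb P_X,\mathbb P_Y)$ be the plan obtained by gluing $\hat\pi$. Then
$$\sqrt{\mathcal R(\tilde\pi)}\le4w+\sqrt\delta .$$
The plans $\hat\pi$ and $\tilde\pi$ have the same weak limit points. By lower semicontinuity, these have zero penalty.

If $\phi$ is the only isomorphism, Theorem 2 applied to $\pi_\phi$ shows that $\psi=\phi^{-1}$ almost everywhere. Applied to $\tilde\pi$, it gives
$$\int d_N(\phi(x),y)^2d\tilde\pi\le C(4w+\sqrt\delta).$$
Passing back to $\hat\pi$ changes the square root of the left side by at most $w$. Since $w\le2$, the stated bound follows. □
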